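\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Group Privacy over Hamming Codes:\\ The Limits of Codeword Arrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A count is encoded with a Hamming code of length $n$, sent over a fixed binary symmetric channel, and decoded by maximum likelihood. Rassouli and Varasteh found a codeword arrangement that gives one individual the best possible differential privacy. We ask how much an arrangement can do for a group of $\Delta$ individuals. The privacy loss of their arrangement grows at least logarithmically in $\Delta$. We show that a single arrangement keeps their optimum at $\Delta=1$ and is optimal for all $\Delta$ simultaneously, up to a factor $1+o(1)$ as $n\to\infty$ and an additive constant. Its loss stays bounded for groups of any fixed polynomial size in $n$, and the decoding error probability is unchanged. The additive constant cannot be removed. For each fixed integer $s\geq1$ and large $n$, we also find the minimum loss exactly when $n^{s-1}\ll\Delta\ll n^s$: it is the loss of two codewords at distance $2s+3$. The arrangements are shown to exist; efficient encoders are not provided.
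\end{abstract}

\begin{IEEEkeywords}
Differential privacy, group privacy, Hamming codes, Gray codes, isodiametric inequality.
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP) limits what a released statistic reveals about one record \cite{DR}. Often the unit that needs protection is larger, such as a household or a user who contributes many records. A mechanism with privacy loss $\epsilon$ has loss at most $\Delta\epsilon$ for a group of $\Delta$ records, and for Laplace noise this bound is exact. The same parameter $\Delta$ appears when a count is replaced by a sum in which one record can contribute up to $\Delta$.

Privacy can also come from the noise of a communication channel. Rassouli and Varasteh \cite{RV} studied counts sent over a binary symmetric channel (BSC) with a Hamming code. Their only design choice is the order in which codewords are assigned to counts, and this choice does not affect the error probability. They proved that the loss for one individual is smallest exactly when consecutive codewords are at distance three. They obtained such an order by applying a generator matrix with rows of weight three to the reflected Gray code.

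This settles $\Delta=1$, but it leaves a wide choice among the optimal orders. The loss for a group is governed by the largest Hamming diameter of $\Delta+1$ consecutive codewords. In the order of \cite{RV}, initial segments fill linear subspaces, whose diameter is large for their size. Hamming balls are the best possible sets in this respect \cite{Kleitman}. The question is therefore whether an entire code can be listed so that every window, of every length, is almost as tightly packed as a ball.

The closest earlier result on such windows that we know of is Yuen's bound for the reflected Gray code, which gives diameter logarithmic in $\Delta$ \cite{Yuen}. Robust Gray codes \cite{LP,GW,Con} also combine deterministic encoding with BSC noise to obtain DP. They aim at accurate recovery, and so they move the words of nearby integers apart quickly. The subsequent work \cite{RV2} optimizes a randomized mechanism placed before a fixed channel, for counts that differ by one.

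This paper makes three contributions, all in the model of \cite{RV}. First, we give one arrangement that is exactly optimal for individuals and meets the bound given by balls at every group size, up to a factor $1+o(1)$ and an additive constant. For $\Delta=n^{\alpha}$ with fixed $\alpha>0$, it improves on \cite{RV} by a factor of order $\log n$. Second, for fixed $s$ and large $n$, we determine the minimum loss exactly when $\Delta$ lies between suitable constant multiples of $n^{s-1}$ and $n^s$. Third, we show that for large $n$ no arrangement is exactly optimal for all group sizes.

\section{Preliminaries}

Throughout, $\log$ has base two and $d_H$ is the Hamming distance. The crossover probability $p\in(0,\frac12)$ is fixed, and $\lambda\triangleq\ln\frac{1-p}{p}$. Asymptotic notation refers to $n\to\infty$ and is uniform in $\Delta$.

\subsection{Group Privacy}

An \emph{arrangement} $A=(\bc_0,\ldots,\bc_{2^k-1})$ of a code $\C$ lists each codeword once, and the count $i$ is sent as $\bc_i$. Let $\Pr\{\bc|\bc_i\}$ be the probability that the maximum likelihood decoder then outputs $\bc$. For $\Delta\in[1:2^k-1]$, the privacy loss for groups of size $\Delta$ is
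\begin{equation*}
\epsilon_A(\Delta)\triangleq\ln\max_{|i-j|\leq\Delta}\ \max_{\bc\in\C}\frac{\Pr\{\bc|\bc_i\}}{\Pr\{\bc|\bc_j\}}.
\end{equation*}
Its minimum over all arrangements is denoted by $\epsilon^*(\Delta)$.

For any sequence $S=(\bx_i)$ of binary words, put
\begin{equation*}
D_S(\Delta)\triangleq\max_{|i-j|\leq\Delta}d_H(\bx_i,\bx_j).
\end{equation*}
If $S'$ is obtained by replacing each term of $S$ with a nonempty run of words within distance $R$ of that term, then
\begin{equation}\label{refine}
D_{S'}(\Delta)\leq D_S(\Delta)+2R.
\end{equation}

\subsection{Hamming Codes}

Let $q\geq2$, $n=2^q-1$ and $k=n-q$. We index positions by the nonzero vectors of $\mathbb{F}_2^q$. The unit word at position $j$ is $\be_j$, and $\be_0\triangleq\mathbf{0}$. The syndrome of a word is $\sigma(\bx)\triangleq\sum_{j:x_j=1}j$, and the Hamming code is $\C=\ker\sigma$. It has minimum distance three and contains the all-one word. Two codewords are adjacent in the \emph{code graph} if their distance is three.

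We use the following facts from \cite[Lemmas 1--3]{RV}. The code has a basis of words of weight three. We have $\Pr\{\bc'|\bc\}=f(d_H(\bc,\bc'))$, where
\begin{equation*}
f(d)=p^d(1-p)^{n-d}\Big(1+\tfrac{1-p}{p}d+\tfrac{p}{1-p}(n-d)\Big).
\end{equation*}
The function $f$ is strictly decreasing, and $f(d-m)/f(d)$ is increasing in $d$ for $m>0$.

\subsection{Hypercubes}

Let $Q_a$ be the $a$-dimensional hypercube graph. We need two published theorems.
\begin{itemize}
\item \emph{Isodiametric inequality} \cite{Kleitman}. If $2r<n$, a subset of $\{0,1\}^n$ of diameter at most $2r$ has at most $\sum_{i\leq r}\binom ni$ elements.
\item \emph{Spanning paths} \cite{DGK}. Let $a\geq5$. Take between $1$ and $a-1$ pairs of vertices of $Q_a$, with all vertices distinct and each pair at odd distance. Then the pairs can be joined by paths that partition the vertices of $Q_a$.
\end{itemize}

The \emph{reflected Gray code} on digits with $m_1,m_2,\ldots$ ordered values is defined recursively. As digit $i$ steps through its values, the code on the first $i-1$ digits is run alternately forward and backward. Hence two terms at most $m_1\cdots m_s$ apart differ, outside the first $s$ digits, by at most one step of one digit.

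Let $h$ be the binary entropy function on $[0,\frac12]$, and set $h^{-1}(x)=\frac12$ for $x\geq1$. Define
\begin{equation*}
\rho(\xi)\triangleq n\,h^{-1}(\xi/n),
\end{equation*}
which is roughly the radius of a ball with $2^\xi$ points. For $\xi,\xi',x,y\geq0$, we have
\begin{align}
\rho(\xi)+\rho(\xi')&\leq\rho(\xi+\xi')\quad\text{if }\xi+\xi'\leq n,\label{super}\\
h^{-1}(x+y)&\leq h^{-1}(x)+\sqrt y,\label{holder}\\
\rho\big((1+o(1))\xi\big)&\leq(1+o(1))\rho(\xi)\quad\text{uniformly in }\xi.\label{regular}
\end{align}
The first two follow from the convexity of $h^{-1}$ on $[0,1]$ and the bound $1-h(\frac12-x)\geq x^2$. For the third, fix $\gamma>0$. The ratio $h((1+\gamma)x)/h(x)$ is continuous and exceeds $1$ on $(0,\frac1{2+2\gamma}]$, and it tends to $1+\gamma$ as $x\to0$. Its infimum is therefore some $1+\eta>1$, which gives $\rho((1+\eta)\xi)\leq(1+\gamma)\rho(\xi)$ for all $\xi$.

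\section{Main results}

We begin with four lemmas. The first reduces group privacy to the diameter of windows. It extends the calculation of \cite{RV} to arbitrary $\Delta$.

\begin{lemma}\label{lem1}
Every arrangement satisfies $\epsilon_A(\Delta)=\Lambda(D_A(\Delta))$, where
\begin{equation*}
\Lambda(D)\triangleq D\lambda+\ln\left(1-\frac{(1-2p)D}{(1-p)\big((1-p)n+p\big)}\right).
\end{equation*}
On $[0:n]$, the function $\Lambda$ is strictly increasing, and $\Lambda(D)=D(\lambda-O(1/n))$ uniformly.
\end{lemma}
\begin{proof}
See Appendix \ref{AppA}.
\end{proof}

In this notation, the theorem of \cite{RV} reads $\epsilon^*(1)=\Lambda(3)$.

The second lemma shows that a large set of small diameter has a center. An \emph{$r$-star} with center $\bz$ consists of $4r$ words $\bz+\bx_i$, where the $\bx_i$ have weight $r$ and pairwise disjoint supports.

\begin{lemma}\label{lem2}
Let $r\geq2$ and $K_r\triangleq(2r+1)(8r^2)^{r+1}$.
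\begin{enumerate}
\item[(a)] Any set of more than $K_rn^{r-2}$ codewords with diameter at most $2r$ contains an $r$-star.
\item[(b)] If a word is within distance $R\leq2r+1$ of every member of an $r$-star, then it is within distance $R-r$ of the center.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{AppB}.
\end{proof}

The third lemma removes repetitions from a walk at the cost of a few extra coordinates. A \emph{$B$-walk} in a graph $G$ is a walk that visits every vertex at least once and at most $B$ times (cf.\ \cite{JW}). A \emph{lift} of it is a walk in the Cartesian product $G\,\square\,Q_a$ obtained by replacing each term $v$ with a nonempty walk in $\{v\}\times Q_a$.

\begin{lemma}\label{lem3}
Consider a $B$-walk in a simple graph $G$.
\begin{enumerate}
\item[(a)] If $a\geq2\log(4B)+2$, it lifts to a $3$-walk in $G\,\square\,Q_a$.
\item[(b)] If $a\geq B+4$, it lifts to a Hamiltonian path in $G\,\square\,Q_a$.
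\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{AppC}.
\end{proof}

The last lemma handles very large groups.

\begin{lemma}\label{lem4}
For all large $\nu$, there is a $3$-walk $\Gamma$ in $Q_\nu$ such that
\begin{equation}\label{cubewalk}
D_\Gamma(2^{\xi+1})\leq2\nu\,h^{-1}(\xi/\nu)+\nu^{0.9}\quad\text{for all }\xi\geq0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{AppD}.
\end{proof}

With these in hand, we turn to the main theorem.

\begin{theorem}\label{thm1}
Every arrangement of the Hamming code satisfies
\begin{equation}\label{lower}
D_A(\Delta)\geq2\rho(\log\Delta)-1.
\end{equation}
Conversely, there are an absolute constant $K$ and a sequence $\eta_n\to0$ such that every Hamming code has an arrangement $A$, independent of $p$ and $\Delta$, with $D_A(1)=3$ and
\begin{equation}\label{upper}
D_A(\Delta)\leq(2+\eta_n)\rho(\log\Delta)+K
\end{equation}
for all $\Delta\in[1:2^k-1]$. This arrangement satisfies $\epsilon_A(1)=\epsilon^*(1)$ and, for all these $\Delta$,
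\begin{equation}\label{universal}
\epsilon_A(\Delta)\leq(1+o(1))\,\epsilon^*(\Delta)+(K+1)\lambda.
\end{equation}
\end{theorem}

\begin{proof}
The claims on $\epsilon_A$ follow from those on $D_A$ by Lemma \ref{lem1}. The remaining proof has five steps:
\begin{enumerate}
\item We prove \eqref{lower}.
\item We describe codewords by fast, medium and slow coordinates.
\item We run through these coordinates to get a sequence $S$ with few repetitions.
\item We bound $D_S$ at every scale.
\item We turn $S$ into a Hamiltonian path of the code graph.
\end{enumerate}

\emph{Step 1.} Let $r=\lceil D_A(\Delta)/2\rceil$. If $2r<n$, the isodiametric inequality applied to $\Delta+1$ consecutive codewords gives $\Delta+1\leq2^{nh(r/n)}$. Hence $r\geq\rho(\log\Delta)$, which also holds trivially if $2r\geq n$. This proves \eqref{lower}.

From now on $n$ is large. The finitely many other lengths are covered by the arrangement of \cite{RV}, after increasing $K$.

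\emph{Step 2.} Fix a basis of $\mathbb{F}_2^q$. Let $V_1$ be spanned by its first $\lceil q/2\rceil$ vectors, and $V_2$ by the others. Let $U\supseteq V_1$ be spanned by its first $q-\lceil\log q\rceil$ vectors, let $\omega$ be the next basis vector, and put $V=U\cup(\omega+U)$. Then $|V_1|+|V_2|=O(\sqrt n)$ and $\frac{n+1}{2q}\leq|U|\leq\frac{n+1}{q}$. Write $\C_X$ for the subcode supported on a set $X$.

Each position $j\notin V\cup V_2$ equals $j_1+j_2$ with nonzero $j_1\in V_1$ and $j_2\in V_2$. It gives a codeword $\bg_j\triangleq\be_j+\be_{j_1}+\be_{j_2}$ of weight three. Reserve a set $J_0$ of $46$ such positions for Step 5, and let $J$ consist of the others. Then $\nu\triangleq|J|=n-o(n)$. For $\by\in\{0,1\}^J$, put $\bg(\by)\triangleq\sum_{j\in J}y_j\bg_j$, so that
\begin{equation}\label{gdist}
d_H(\bg(\by),\bg(\by'))\leq d_H(\by,\by')+O(\sqrt n).
\end{equation}
For a word $\bx$ supported on $U\setminus\{0\}$, define the codeword $\psi(\bx)\triangleq\bx+\be_\omega+\be_{\omega+\sigma(\bx)}$. Then
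\begin{equation}\label{psidist}
d_H(\psi(\bx),\psi(\bx'))\leq d_H(\bx,\bx')+2.
\end{equation}
Every word of $\C_V$ is uniquely the sum of some $\psi(\bx)$ and a word of $\C_{\omega+U}$.

The code $\C_{\omega+U}$ is an extended Hamming code. It has a basis of words $\be_\omega+\be_{\omega+i}+\be_{\omega+j}+\be_{\omega+i+j}$ with distinct nonzero $i,j\in U$. Each is the sum of two weight-three words of $\C_V$, one of which is $\be_\omega+\be_{\omega+i}+\be_i$. Moreover, $\C_{V\cup V_2}=\C_V+\C_{V_2}$. Indeed, the parts of such a codeword inside and outside $V$ have a common syndrome $j\in V\cap V_2$, and adding $\be_j$ to both makes them codewords.

Choose weight-three words of $\C_{V_2}$ that extend a basis of $\C_V$ to a basis of $\C_{V\cup V_2}$. Together with the above basis of $\C_{\omega+U}$, they form a basis of a space $T$. Let $\C'$ be the subcode that vanishes on $J_0$. Every word of $\C'$ now has a unique representation
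\begin{equation}\label{coords}
\psi(\bx)+\bw+\bg(\by),\qquad\bw\in T,
\end{equation}
in which $\by$ is its restriction to $J$. Flipping one bit of $\bx$ or $\by$ is an edge of the code graph. Adding a basis vector to $\bw$ takes at most two edges, along which $\by$ is constant.

We split $\bx$ further. Let $t=\lfloor n^{0.95}\rfloor$. For $i\in[1:t]$, let $m_i$ be the largest power of two not exceeding $n/(iq^3)$. Then $m_i\geq4$ and $\sum_im_i\leq n/q^2<|U|$. Choose disjoint blocks $I_i\subseteq U\setminus\{0\}$ of size $m_i-1$, and label the positions of $I_i$ by the nonzero elements of the field $\mathbb{F}_{m_i}$. Let $\bu_i(\delta)$ be the unit word at the position labeled $\delta$, with $\bu_i(0)=\mathbf{0}$.

The $i$th \emph{digit} $\delta_i$ of $\bx$ is the sum of the labels of its ones in $I_i$. Uniquely,
\begin{equation*}
\bx=\bx_0+\bu_1(\delta_1)+\cdots+\bu_t(\delta_t),
\end{equation*}
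where all digits of $\bx_0$ vanish. The possible $\bx_0$ form a direct sum of Hamming codes and a full space on the unused positions. This space has a basis of words of weight at most three. We call the digits \emph{fast}, $\by$ \emph{medium}, and $(\bx_0,\bw)$ \emph{slow}.

\emph{Step 3.} Traverse the walk of Lemma \ref{lem4} forth and back. This gives a periodic walk $(\by_i)_{i\in\mathbb{Z}}$ in $\{0,1\}^J$ with period $L\geq2^\nu$. It satisfies \eqref{cubewalk}, and each word occurs between one and six times per period.

List the slow states by a binary Gray code with respect to the bases chosen above. For slow state number $\tau=0,1,\ldots$, let $\by$ run through the full period
\begin{equation*}
\by_{\tau(L-1)},\ \by_{\tau(L-1)+1},\ \ldots,\ \by_{(\tau+1)(L-1)}.
\end{equation*}
Call the resulting list of slow and medium states the \emph{outer sequence}. The step into slow state $\tau$ leaves $\by=\by_{-\tau}$ unchanged. There are at most $2^{|V|+|V_2|}\leq L$ slow states, so at most six slow steps occur at any given value of $\by$.

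Order the values of digit $i$ as $0,1,\gamma_i,\gamma_i^2,\ldots$, where $\gamma_i$ is a primitive element of $\mathbb{F}_{m_i}$. For the successive terms of the outer sequence, run the digits through their reflected Gray code, alternately forward and backward. By \eqref{coords}, we obtain a sequence $S$ containing each word of $\C'$ between one and six times. Consecutive terms differ by one fast, medium or slow step. Any such step changes the codeword in at most five positions.

\emph{Step 4.} Put $N_s=m_1\cdots m_s$ and $N_0=1$. Uniformly for $s\in[1:t]$,
\begin{equation*}
\log N_s\geq s\log\frac{n}{2sq^3}\geq(1-o(1))\,s\log\frac{en}{s}.
\end{equation*}
Since $nh(s/n)\leq s\log(en/s)$, property \eqref{regular} gives
\begin{equation}\label{srho}
s\leq(1+o(1))\rho(\log N_s).
\end{equation}

Suppose first that $\Delta\leq N_t$, and take the least $s$ with $\Delta\leq N_s$. Two terms at most $\Delta$ apart differ only in the first $s$ digits and by at most one other step. Each digit accounts for at most two positions of $\bx$, so \eqref{psidist} gives $D_S(\Delta)\leq2s+7$. If $s\geq2$, apply \eqref{srho} to $s-1$ and use $N_{s-1}<\Delta$. In all cases,
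\begin{equation}\label{Sbound}
D_S(\Delta)\leq(2+o(1))\rho(\log\Delta)+9.
\end{equation}

Suppose next that $N_t<\Delta\leq2^\nu N_t$, and put $\xi=\log(\Delta/N_t)$. The corresponding terms of the outer sequence are at most $\lceil2^\xi\rceil\leq\min\{2^{\xi+1},L\}$ apart. At most one slow step lies between them. By \eqref{cubewalk}, \eqref{gdist} and \eqref{psidist},
\begin{align*}
D_S(\Delta)&\leq2t+2\nu h^{-1}(\xi/\nu)+O(n^{0.9})\\
&\leq(2+o(1))\big(\rho(\log N_t)+\rho(\xi)\big)\\
&\leq(2+o(1))\rho(\log\Delta).
\end{align*}
The second line uses $n^{0.9}=o(t)$, \eqref{srho}, and \eqref{regular} with $\nu h^{-1}(\xi/\nu)\leq\rho(\xi n/\nu)$. The third uses \eqref{super}.

Finally, if $\Delta>2^\nu N_t$, then $\rho(\log\Delta)=(\frac12-o(1))n$, and $D_S(\Delta)\leq n$ suffices. Thus \eqref{Sbound} holds for all $\Delta\in[1:2^k-1]$.

\emph{Step 5.} We insert words to make $S$ a walk in the code graph on $\C'$. Medium steps, and fast steps between $0$ and $1$, are already edges. A slow step needs at most two inserted words, both with the same $\by$. By Step 3, any given codeword is inserted at most $12$ times in this way.

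For a step of digit $i$ between $\gamma_i^j$ and $\gamma_i^{j+1}$, insert the word in which $\bu_i(\delta_i)$ is replaced by $\bu_i(\gamma_i^j)+\bu_i(\gamma_i^{j+1})$. Its $i$th digit is $\gamma_i^j(1+\gamma_i)\neq0$. Since every radix is even, digits $1,\ldots,i-2$ are zero whenever digit $i$ changes. So $i$ is the index of the first nonzero digit of the inserted word, or the next index. Given $i$, the inserted word determines $j$, and hence the endpoint of the step with digit $\gamma_i^j$. That endpoint occurs at most six times in $S$, each time with at most two incident steps. Any given codeword is therefore inserted at most $2\cdot6\cdot2=24$ times in this way.

The result is a $42$-walk on $\C'$. The map
\begin{equation*}
(\bc,\bz)\mapsto\bc+\sum_{j\in J_0}z_j\bg_j
\end{equation*}
identifies $\C'\,\square\,Q_{46}$ with a spanning subgraph of the code graph on $\C$. Lemma \ref{lem3}(b) gives a Hamiltonian path, that is, an arrangement $A$ with $D_A(1)=3$. Each term of $S$ has been replaced by words within distance $6+3\cdot46$ of it. Hence \eqref{upper} follows from \eqref{refine} and \eqref{Sbound}. Algorithm \ref{alg} collects the steps of the construction.
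\end{proof}

\begin{algorithm}
\caption{One arrangement for all group sizes (large $n$)}\label{alg}
\begin{algorithmic}[1]
\State Describe each word of $\C'$ by its digits, $\by$, and $(\bx_0,\bw)$.
\State List the states $(\bx_0,\bw)$ in Gray order. For each, move $\by$ through one period of the walk from Lemma \ref{lem4}.
\State For each resulting term, run through all values of the digits in reflected Gray order.
\State Insert words so that every step has weight three.
\State Lift the walk to a Hamiltonian path on $\C$ by Lemma \ref{lem3}(b).
\end{algorithmic}
\end{algorithm}

For groups of polynomial size, $\rho(\log\Delta)$ is bounded and the additive constant matters. The next theorem gives the exact optimum there, outside transition ranges of constant ratio around the powers of $n$. The arrangement may now depend on $\Delta$.

\begin{theorem}\label{thm2}
For every integer $s\geq1$, there are constants $\alpha_s,\beta_s>0$ such that, for all large $n$,
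\begin{equation*}
\epsilon^*(\Delta)=\Lambda(2s+3)\quad\text{whenever }\alpha_sn^{s-1}\leq\Delta\leq\beta_sn^s.
\end{equation*}
\end{theorem}

\begin{proof}
Put $r=s+1$. By Lemma \ref{lem1}, we must show that the least value of $D_A(\Delta)$ is $2r+1$. A ball of radius $r$ can hold a whole window. The extra unit is needed for the center of the ball to move.

\emph{Converse.} Take $\alpha_s=K_r+1$ and suppose that $D_A(\Delta)\leq2r$. Let $W_i=\{\bc_i,\ldots,\bc_{i+\Delta}\}$. By Lemma \ref{lem2}, $W_0$ contains an $r$-star and lies within distance $r$ of its center $\bz$.

Assume that $W_i$ lies within distance $r$ of $\bz$. The $\Delta$ words of $W_i\cap W_{i+1}$ contain an $r$-star. Its center is $\bz$, by Lemma \ref{lem2}(b) with $R=r$. The same lemma with $R=2r$ then places $W_{i+1}$ within distance $r$ of $\bz$. By induction, the whole code has diameter at most $2r$. This is false for $n>2r$.

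\emph{Achievability.} We partition the code into tiles of radius $r$, and then move through their centers one bit at a time. Joining a covering code through a free subcube is an idea from connected domination in hypercubes \cite{Griggs}.

Let $U\subseteq\mathbb{F}_2^q$ now be a subspace of codimension $r$. Let $I_1,\ldots,I_r$ be cosets that form a basis of $\mathbb{F}_2^q/U$, and fix $\omega_i\in I_i$. Call $\bz\in\{0,1\}^n$ a \emph{center} if $\sigma(\bz)\in I_1+\cdots+I_r$ and
\begin{equation}\label{centers}
\sum_{j\in I_i:\,z_j=1}(j+\omega_i)=0\quad\text{for all }i\in[1:r].
\end{equation}
Its \emph{tile} consists of the codewords $\bz+\be_{j_1}+\cdots+\be_{j_r}$ with $j_i\in I_i$. There are $|U|^{r-1}$ of them. For any word and any $i$, exactly one flip in $I_i$ makes the $i$th sum in \eqref{centers} vanish. Hence the tiles partition $\C$.

The set of centers has the form $Z\times Q$. Here $Q$ is the full cube on the positions $U\setminus\{0\}$, and $Z$ is an affine space of codimension at most $rq$ on the other positions. A Gray code on a systematic basis lists $Z$ as $\bz_0,\ldots,\bz_M$, with consecutive distances at most $rq+1$. Let $P_\tau$ be a shortest hypercube path from $\bz_{\tau-1}$ to $\bz_\tau$.

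Choose $\by_0,\ldots,\by_{M+1}\in Q$ of alternating parity so that the \emph{connectors} $P_\tau\times\{\by_\tau\}$, $\tau\in[1:M]$, contain no codeword and are at distance more than $4r$ from each other. This can be done greedily. The first condition excludes at most $rq+2$ values of $\sigma(\by_\tau)$, which is a fraction $O(q/n)$ of $Q$. The second concerns only the $n^{O(\log n)}$ paths that come within distance $4r$ of $P_\tau$, and each excludes $n^{O(1)}$ words. Since $|Q|=2^{\Omega(n)}$, words of both parities remain.

For $\tau=0,\ldots,M$, follow a Hamiltonian path of $\{\bz_\tau\}\times Q$ from $\by_\tau$ to $\by_{\tau+1}$, and then the next connector if there is one. These Hamiltonian paths exist by the spanning path theorem. We obtain a walk in $Q_n$ through all centers.

Any word $\bz\notin\C$ has at least $(1-o(1))n^{r-1}/r!$ codewords at distance $r$. To see this, choose $j_1,\ldots,j_{r-1}$ so that together with $\sigma(\bz)$ they are linearly independent, and let $j_r$ be the sum of these $r$ vectors. Flipping the distinct positions $j_1,\ldots,j_r$ gives a codeword. Also, any ball of radius $2r$ contains at most $4r+1$ connector vertices, because they lie on a single shortest path. Choose $\beta_s$ so that
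\begin{equation*}
(4r+2)\beta_sn^s\leq\min\Big\{|U|^{r-1},\frac{n^{r-1}}{2\cdot r!}\Big\}.
\end{equation*}
We can then greedily give each interior connector vertex its own $\Delta$ codewords at distance $r$. Each tile loses at most $(4r+1)\Delta$ codewords, so it keeps at least $\Delta$. Give these to its center, at the place where that center occurs in a Hamiltonian path above.

List the codewords in the order of the walk. Every term of the walk holds at least $\Delta$ codewords. Two codewords at most $\Delta$ apart therefore belong to the same term or to consecutive terms, and their distance is at most $2r+1$.
\end{proof}

The case $s=1$ says that a group of up to $\beta_1n$ individuals can be protected with loss $\Lambda(5)$, less than $5\lambda$. This has a price for individuals.

\begin{theorem}\label{thm3}
Let $\Delta\in[2K_2+2:2^k-1]$. Every arrangement with $\epsilon_A(1)=\epsilon^*(1)$ has $\epsilon_A(\Delta)\geq\Lambda(6)$. Consequently, for large $n$, no arrangement is optimal for all group sizes, and the additive term in \eqref{universal} cannot be dropped.
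\end{theorem}

\begin{proof}
Suppose that $D_A(1)=3$ and $D_A(\Delta)\leq5$, and consider $\Delta+1$ consecutive codewords. Their weights alternate in parity. Each parity class has more than $K_2$ words and diameter at most four. By Lemma \ref{lem2}, the two classes contain $2$-stars and lie within distance two of their centers $\bz$ and $\bz'$. Neither center is a codeword, so these distances are exactly two.

By Lemma \ref{lem2}(b) with $R=5$, the second star lies within distance three of $\bz$. Applying the lemma again with $R=3$ gives $d_H(\bz,\bz')\leq1$. The centers have opposite parity, so $\bz'=\bz+\be_j$ for some position $j$. With $v=\sigma(\bz)$, every word in the window has one of the forms
\begin{equation*}
\bz+\be_i+\be_{i+v}\qquad\text{or}\qquad\bz'+\be_i+\be_{i+v+j}.
\end{equation*}
Associate with it the coset $i+\{0,v,j,v+j\}$. Each coset belongs to at most four words.

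Call a word exceptional if its displayed pair of positions contains $j$. There are at most two such words. Two consecutive nonexceptional words are at distance three, so their pairs intersect and their cosets agree. The window thus has at most $3\cdot4+2=14$ words, a contradiction.

For the last claims, take $\Delta=2K_2+2$. Theorem \ref{thm2} gives $\epsilon^*(\Delta)=\Lambda(5)$ for large $n$. Every arrangement has $D_A(1)\geq4$ or $D_A(\Delta)\geq6$. It therefore loses a factor of at least $\frac65-o(1)$ at one of these two group sizes.
\end{proof}

We close this section by comparing with \cite{RV}. Consider any arrangement obtained by applying a generator matrix to the reflected Gray code. Its first $2^m$ codewords form a subspace of dimension $m$. The sum of a systematic basis of that subspace has weight at least $m$. Hence
\begin{equation}\label{linear}
\epsilon_A(\Delta)\geq\Lambda\big(\lfloor\log(\Delta+1)\rfloor\big).
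\end{equation}
For $\Delta=\lfloor n^\alpha\rfloor$ with fixed $\alpha>0$, this is at least $(\alpha-o(1))\lambda\log n$, while the loss in Theorem \ref{thm1} is bounded. If $\log\Delta/\log n\to\infty$ and $\log\Delta=o(n)$, Theorem \ref{thm1} gives
\begin{equation*}
\epsilon^*(\Delta)=(2+o(1))\,\lambda\,\frac{\log\Delta}{\log(n/\log\Delta)},
\end{equation*}
so the gain over \eqref{linear} is still unbounded. For $\Delta=\lfloor2^{Rn}\rfloor$ with fixed $R\in(0,1)$, we get $\epsilon^*(\Delta)/(\lambda n)\to2h^{-1}(R)$. This is strictly less than the value $R$ given by \eqref{linear}.

\begin{remark}
If the observer sees the channel output before decoding, the group privacy loss is exactly $\lambda D_A(\Delta)$. All three theorems then hold with $\Lambda(D)$ replaced by $\lambda D$.
\end{remark}

\section{Conclusion}

Relabeling a long Hamming code can protect groups much better than a Gray code followed by a generator matrix. One arrangement keeps the optimal loss for individuals and is optimal at every group size, up to a factor $1+o(1)$ and an unavoidable additive constant. For groups of polynomial size, the exact optimum passes through $\Lambda(5),\Lambda(7),\Lambda(9),\ldots$, with transitions near the powers of $n$.

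Our constants are large and have not been optimized, so we claim no gain for short codes. The arrangements are fixed offline, but we have not shown that they can be evaluated efficiently. Efficient encoders, the best additive constant, and the exact optimum inside the transition ranges remain open.

\appendices

\section{Proof of Lemma \ref{lem1}}\label{AppA}

Substitution shows that $\Lambda(D)=\ln\big(f(n-D)/f(n)\big)$, which is strictly increasing in $D$. Let $\bc_i$ and $\bc_j$ be at distance $D$. Let a decoded word be at distance $d$ from $\bc_j$ and $d-m$ from $\bc_i$, so that $m\leq D$. If $m\leq0$, the likelihood ratio is at most one. Otherwise,
\begin{equation*}
\frac{f(d-m)}{f(d)}\leq\frac{f(n-m)}{f(n)}\leq\frac{f(n-D)}{f(n)}.
\end{equation*}
Equality holds for the complement of $\bc_j$, which is a codeword. Maximizing over $|i-j|\leq\Delta$ proves the formula.

The fraction in the definition of $\Lambda$ is at most $\frac{D}{n}\cdot\frac{1-2p}{(1-p)^2}$, and $\frac{1-2p}{(1-p)^2}<1$. The logarithmic term is therefore $O(D/n)$.

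\section{Proof of Lemma \ref{lem2}}\label{AppB}

For (a) we use the sunflower argument of Erd\H{o}s and Rado \cite{ER}. Suppose that a set of codewords has diameter at most $2r$ and no $r$-star. Translate it by one of its members, and identify words with their supports. Let $\mathcal{F}_m$ consist of the members of size $m$, where $m\in[0:2r]$. Since the minimum distance is three, a nonempty member of $\mathcal{F}_m$ is determined by any $m-1$ of its elements. Thus $|\mathcal{F}_m|\leq n^{r-2}$ if $m<r$. If $m\geq r$, any set of size $m-r+1$ lies in at most $n^{r-2}$ members of $\mathcal{F}_m$.

Let $m\geq r$ and $|Y|\leq m-r$. Among the members of $\mathcal{F}_m$ containing $Y$, take a maximal collection whose parts outside $Y$ are disjoint. These parts have size at least $r$. If there are two or more, the diameter forces this size to be exactly $r$. As there is no $r$-star, there are fewer than $4r$ parts. Their union has at most $8r^2$ elements, and by maximality it meets every member that contains $Y$.

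Start from $Y=\emptyset$ and branch on these elements $m-r+1\leq r+1$ times. Every member of $\mathcal{F}_m$ then contains one of at most $(8r^2)^{r+1}$ sets of size $m-r+1$. Summing over $m$ gives at most $K_rn^{r-2}$ members.

For (b), let $\bx$ be the given word and $\bz$ the center. The word $\bx+\bz$ has weight at most $R+r\leq3r+1<4r$. Its support therefore misses that of some $\bx_i$ in the definition of the star. Hence $R\geq d_H(\bx,\bz+\bx_i)=d_H(\bx,\bz)+r$.

\section{Proof of Lemma \ref{lem3}}\label{AppC}

Let the walk be $v_1,v_2,\ldots$. We choose labels $\bz_0,\bz_1,\ldots$, and regard $\bz_{i-1}$ and $\bz_i$ as the entry and exit labels of visit $i$. We require that, for each vertex of $G$, the entry and exit labels of all its visits be distinct. Each label belongs to at most two vertices, so it must avoid at most $4B-2$ other labels. A greedy choice succeeds whenever each label has $4B$ candidates.

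For (a), take labels in $\{0,1\}^{\lfloor a/2\rfloor}$. Replace visit $i$ with shortest paths
\begin{equation*}
(\bz_{i-1},\bz_{i-1})\to(\bz_{i-1},\bz_i)\to(\bz_i,\bz_i)
\end{equation*}
in $\{v_i\}\times Q_a$, appending a zero coordinate if $a$ is odd. Within one copy of $Q_a$, the first legs of different visits have different first halves. Their second legs have different second halves. So each vertex is used at most twice. At the start of the first visit to each copy, go once around a Hamiltonian cycle of that copy. This gives a $3$-walk.

For (b), take $\bz_i\in\{0,1\}^a$ with the parity of $i$. There are $2^{a-1}\geq4B$ candidates. Each copy of $Q_a$ receives between $1$ and $B$ pairs of distinct vertices at odd distance. The spanning path theorem joins them by paths that partition the copy. Concatenating these paths in the order of the visits gives a Hamiltonian path.

\section{Proof of Lemma \ref{lem4}}\label{AppD}

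We first build nested sets of nearly minimal diameter in one block, and then interleave many blocks. The first part rests on the fact that more binary noise can be obtained by adding independent noise to less. The same fact underlies the successive refinement of a binary source \cite{EC}.

\emph{One block.} Let $\ell$ be large and even. For $i\in[0:\ell/2]$, put
\begin{equation*}
s_i\triangleq\max\{0,\lfloor\ell h(i/\ell)-\ell^{0.6}\rfloor\}.
\end{equation*}
A $0$-\emph{list} is a single word of length $\ell$. For $i\geq1$, an $i$-\emph{list} is a concatenation of $(i-1)$-lists that consists of $2^{s_i}$ distinct words and has diameter at most $2i+2\ell^{0.55}$.

Let $\mu_i$ be the law of $\ell$ independent Bernoulli$(i/\ell)$ bits, and put $\bar\mu_i(X)\triangleq\max_{\bz}\mu_i(X+\bz)$. Since $\mu_i$ is a mixture of translates of $\mu_{i-1}$, we have $\bar\mu_{i-1}(X)\geq\bar\mu_i(X)$.

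We claim that $X$ contains an $i$-list whenever $\bar\mu_i(X)\geq(i+1)/\ell$. If $s_i=0$, any word of $X$ will do. Otherwise, we use induction on $i$. Translate $X$ so that $\mu_i(X)\geq(i+1)/\ell$. Delete the words whose weight differs from $i$ by more than $\ell^{0.55}$. By Hoeffding's inequality, this removes measure at most $1/(2\ell)$. Each remaining word has measure at most
\begin{equation*}
2^{-\ell h(i/\ell)+\ell^{0.55}\log\ell}\leq\frac{2^{-s_i}}{2\ell}.
\end{equation*}
After fewer than $2^{s_i}$ further deletions, the measure is still at least $i/\ell$. By induction, what is left contains an $(i-1)$-list. We can thus extract $2^{s_i-s_{i-1}}$ disjoint $(i-1)$-lists. All their words have weight at most $i+\ell^{0.55}$, so their concatenation is an $i$-list. This proves the claim.

In particular, the whole cube contains an $(\ell/2)$-list. Put $g=\ell-s_{\ell/2}+\lceil\log\ell\rceil\leq2\ell^{0.6}$. A given word is missed by $2^g$ independent random translates of the list with probability at most $e^{-\ell}<2^{-\ell}$. So some $2^g$ translates cover the cube, and we may take the translation vectors distinct.

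Define a map $\varphi$ from binary strings onto $\{0,1\}^\ell$ as follows. The first $s_{\ell/2}$ input bits give a place in the list, least significant bit first. The last $g$ bits select a translate. Every word has at most $2^g$ preimages, and flipping one input bit always changes the output. Inputs that differ only in their first $s_i$ bits have outputs within distance $2i+2\ell^{0.55}$.

\emph{Many blocks.} Take
\begin{equation*}
\ell=2\lceil\nu^{2/3}\rceil,\qquad\kappa=\lfloor(\nu-\nu^{3/4})/\ell\rfloor,\qquad a=\nu-\kappa\ell,
\end{equation*}
so that $\nu^{3/4}\leq a\leq\nu^{3/4}+\ell$. Use $\kappa$ copies of $\varphi$. Order their input bits by taking the first bit of every copy, then the second bit of every copy, and so on. Run these bits through the reflected Gray code. The outputs form a sequence $S$ in $\{0,1\}^{\kappa\ell}$ that contains each word between $1$ and $2^{g\kappa}$ times. Consecutive terms differ in exactly one block.

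Two inputs at most $2^{\kappa s_i}$ apart differ only in the first $s_i$ bits of each copy and in at most one other bit. Therefore,
\begin{equation*}
D_S(2^{\kappa s_i})\leq\kappa(2i+2\ell^{0.55})+\ell.
\end{equation*}
Join consecutive terms by shortest paths. A word on such a path differs from its starting term in at most one block. We thus get a $B$-walk with $B=\kappa2^{\ell+g\kappa}$. Since $\log B=O(\nu^{11/15})=o(a)$, Lemma \ref{lem3}(a) lifts it to a $3$-walk $\Gamma$ in $Q_\nu$. By \eqref{refine} and the definition of $s_i$, for large $\nu$,
\begin{align*}
D_\Gamma(2^{\kappa s_i})&\leq2\nu i/\ell+O(\nu^{3/4}),\\
\kappa s_i&\geq\nu h(i/\ell)-2\nu^{3/4}+1.
\end{align*}

Given $\xi\geq0$, put $x=\xi/\nu+2\nu^{-1/4}$. If $x\leq1$, the choice $i=\lceil\ell h^{-1}(x)\rceil$ has $\kappa s_i\geq\xi+1$, and so
\begin{equation*}
D_\Gamma(2^{\xi+1})\leq2\nu h^{-1}(x)+O(\nu^{3/4}).
\end{equation*}
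If $x>1$, this bound is trivial. By \eqref{holder}, its right side is at most $2\nu h^{-1}(\xi/\nu)+O(\nu^{7/8})$, which proves \eqref{cubewalk}.

\begin{thebibliography}{99}

\bibitem{DR}
C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, pp.~211--407, 2014.

\bibitem{RV}
B.~Rassouli and M.~Varasteh, ``Differential privacy over Hamming codes,'' arXiv:2606.27849, 2026.

\bibitem{Kleitman}
D.~J. Kleitman, ``On a combinatorial conjecture of Erd\H{o}s,'' \emph{J. Combin. Theory}, vol.~1, pp.~209--214, 1966.

\bibitem{Yuen}
C.~K. Yuen, ``The separability of Gray code,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, p.~668, 1974.

\bibitem{LP}
D.~R. Lolck and R.~Pagh, ``Shannon meets Gray: Noise-robust, low-sensitivity codes with applications in differential privacy,'' in \emph{Proc. SODA}, 2024, arXiv:2305.02816.

\bibitem{GW}
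V.~Guruswami and H.-P. Wang, ``Capacity-achieving Gray codes,'' arXiv:2406.17669, 2024.

\bibitem{Con}
R.~Con, D.~Fathollahi, R.~Gabrys, M.~Wootters, and E.~Yaakobi, ``Robust Gray codes approaching the optimal rate,'' arXiv:2406.17689, 2024.

\bibitem{RV2}
B.~Rassouli and M.~Varasteh, ``Differentially private consistent release of counting queries,'' arXiv:2607.10952, 2026.

\bibitem{DGK}
T.~Dvo\v{r}\'ak, P.~Gregor, and V.~Koubek, ``Spanning paths in hypercubes,'' in \emph{Proc. EuroComb}, DMTCS Proc., vol.~AE, 2005, pp.~363--368.

\bibitem{JW}
B.~Jackson and N.~C. Wormald, ``$k$-walks of graphs,'' \emph{Australas. J. Combin.}, vol.~2, pp.~135--146, 1990.

\bibitem{Griggs}
J.~R. Griggs, ``Spanning trees and domination in hypercubes,'' \emph{Integers}, vol.~21A, 2021.

\bibitem{ER}
P.~Erd\H{o}s and R.~Rado, ``Intersection theorems for systems of sets,'' \emph{J. London Math. Soc.}, vol.~35, pp.~85--90, 1960.

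\bibitem{EC}
W.~H.~R. Equitz and T.~M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, pp.~269--275, 1991.

\end{thebibliography}
\end{document}
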